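# Counting Twice: How Much Can a Person Weigh in a Grassroots Federation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a grassroots federation, a person who belongs to $m$ children of a community contributes weight $1/m$ to each of them. We ask how large this weight $w(m)$ can be if the assembly must still give every child the floor of its share at all times and, once the federation stabilizes, seat all people equally often.

Suppose $w(1)=1$, so that disjoint children receive their ordinary proportional shares. We show that a person can then be counted twice in total, and no more. The bounds $w(2)\le 3/4$ and $w(m)\le 2/m$ are necessary. A single rule attains them for $m=2$ and every $m\ge12$, and gives at least $2/(m+1)$ for $3\le m\le 11$. It is realized by a polynomial-time protocol, based on a rounding theorem that preserves all marginals, the assembly size and all floors. If instead $w(1)=1-\varepsilon$ with $0\le\varepsilon\le1/2$, the best weight for $m\ge2$ is $\Theta(\min\{\varepsilon+1/m,\ 1/\log m\})$.

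## 1 Introduction

People belong to several communities at once: a neighborhood, a profession, a cause. Federated assemblies [2] allow such communities to share a parent assembly. Shapiro and Talmon [1] let the federation evolve, and require that each child always hold the floor of its share of seats and that all people eventually serve equally often.

Both works compute shares by equal splitting. A person in $m$ children contributes $1/m$ to each. A community therefore loses guaranteed seats when its members join other communities under the same parent. If each member joins one more, its share is halved.

Equal splitting would be natural if each seat could serve only one child, and the colored seats of [1] work in this way. The fairness objectives of [1], however, count an assembly member for *every* child she belongs to. Shares thus need not sum to the assembly size. **How much must a person with several memberships really be diluted?**

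Call a weight rule $w$ *sustainable* if the objectives of [1] can be met in every federation when $w(m)$ replaces $1/m$. Our main rule is

$$
w^*(m)=\begin{cases}
1 & m=1,\\
3/4 & m=2,\\
2/(m+1) & 3\le m\le 7,\\
5/(2m+6) & 8\le m\le 11,\\
2/m & m\ge 12.
\end{cases}
$$

**Our contribution.**

1. We **bound** all sustainable rules: if $w(1)=1$, then $w(2)\le3/4$ and $w(m)\le2/m$ (Proposition 2).
2. We **design** a polynomial-time protocol that sustains $w^*$, with no restriction on overlaps or community sizes (Theorem 7). Among rules with $w(1)=1$, the rule $w^*$ is therefore optimal at $m=2$ and at every $m\ge12$. For $3\le m\le11$ it is within a factor $1+1/m$ of optimal, and we leave the exact values open.
3. We **determine** the optimal weights up to an absolute constant when $w(1)=1-\varepsilon\ge 1/2$ (Theorem 10). Any fixed positive discount makes the necessary dilution logarithmic in $m$ rather than linear.

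**Paper structure.** Section 2 discusses related work and Section 3 recalls the model. Section 4 defines sustainability and proves the upper bounds. Section 5 presents the protocol and Section 6 analyzes it. Section 7 treats discounted weights. Section 8 lists open directions.

## 2 Related Work

*Federated and Temporal Sortition.* Halpern et al. [2] and Shapiro and Talmon [1] fix the weight $1/m$. Temporal panel selection [3] and online apportionment [4] also study fairness over repeated selections. We know of no work that optimizes the weight of overlapping memberships.

*Rounding with Overlapping Quotas.* Flanigan et al. [5] use Beck–Fiala rounding to meet overlapping quotas up to an additive error. The Beck–Fiala discrepancy bound is now $O(\sqrt m)$, by Guo, Fang and Lu's proof of the Komlós conjecture; see Ercan [6] for this and for distributional versions. Additive guarantees are stronger than ours for children entitled to many seats, but give nothing to a child whose entitlement is below the error. Our floors carry no additive loss, for any mixture of multiplicities.

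*Set Cover.* The greedy algorithm loses the harmonic number $H_m$ on a set of size $m$ [7, 8], and duality converts such guarantees into lotteries [9]. Those lotteries do not have a fixed size, and Proposition 2 shows that the harmonic guarantee fails once the size is fixed.

We borrow two ideas from this literature. One is to cover by pairs and use matching theory, as in Duh and Fürer [10] and in Berger and Holzman's recent sharp bound for unweighted 3-set cover [11]. The other is to pay for a chosen set through the shrinking of other sets, as in the potentials of Gupta, Lee and Li [12]. Those results bound a single objective, whereas we must preserve every marginal and the cardinality together.

## 3 Model Overview

A federation [1] is a directed acyclic graph of communities. Its leaves are people, and the population of a community consists of the people below it. The graph changes as communities form, join and leave. A run *stabilizes* if the graph is eventually constant.

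Each community has an assembly of $n$ of its people, or all of them if there are at most $n$. A term lasts $\tau$ time units unless a structural change ends it early, and a person may be selected again. Members are exchanged by Remove Member and Add Member events, several of which may share a timestamp. Fairness is evaluated on the states that persist.

As in [1], assemblies are drawn from populations, so each community can be treated separately.

**Definition (Profile).** The *profile* of a non-leaf community consists of its population $P$, its set $C$ of children, and their populations $P_v\subseteq P$. The *multiplicity* $m_p$ is the number of children containing $p$. The *participation rate* is $\bar y=\min\{1,n/|P|\}$. An assembly $A$ gives child $v$ exactly $|A\cap P_v|$ seats.

Every finite family of nonempty sets covering $P$ is the profile of a community in some federation. For a vector $x$ and a set $Q$, we write $x(Q)=\sum_{p\in Q}x_p$. We also write $t^+=\max\{t,0\}$.

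**Example.** Let $n=100$. Suppose a child contains 8% of the population and each of its members has multiplicity two. Equal splitting guarantees it four seats, while $w^*$ guarantees six. A child with 24% of the population, all of multiplicity twelve, goes from two seats to four.

## 4 Fairness Objectives

### 4.1 Sustainable Weights

A *weight rule* is a function $w:\{1,2,\dots\}\to[0,1]$. It assigns each child a share and a floor:

$$
\mathrm{share}(v)=\bar y\sum_{p\in P_v}w(m_p),\qquad b_v=\lfloor \mathrm{share}(v)\rfloor .
$$

For $w(m)=1/m$ and $|P|\ge n$, this is the share of [1]. The three objectives of [1] become:

- **Persistently-Fair Representation (PFR):** every child $v$ always has at least $b_v$ seats.
- **Eventually-Equitable Participation (EEP):** the fraction of time each person serves tends to $\bar y$.
- **Eventually-Fair Representation (EFR):** the limiting time average of each child's seats is at least its share.

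**Definition (Sustainable rule).** A rule is *sustainable* if, for every $n$, some protocol satisfies PFR in every run, and EEP and EFR in every stabilizing run, for every community.

If $|P|\le n$, everyone serves and all three objectives hold. We therefore consider profiles with $|P|>n$. An $n$-set is *feasible* if it meets all floors. A *fair lottery* is a random feasible $n$-set containing each person with probability $\bar y$.

**Lemma 1 (Protocols and lotteries).** *The following are equivalent:*

1. *The rule $w$ is sustainable.*
2. *For every $n$, every profile has a fair lottery.*
3. *For every $n$, every profile and every $c\in\mathbb R^P$, some feasible $A$ has $c(A)\le \bar y\,c(P)$.*

*Proof.* Statements 2 and 3 are equivalent by hyperplane separation.

Assume 1. Build the given profile and leave it unchanged. From then on, time averages of the assembly's indicator vector lie in the convex hull of the feasible sets. This hull is closed, and by EEP the averages tend to $\bar y\mathbf 1$. This gives 2.

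Assume 3. We use Blackwell's approachability argument [13]. Select a new assembly whenever the profile changes or a term ends. Use statement 3, with $c_p$ the number of terms $p$ has completed since the last change of profile.

After $k$ such terms, let $d_k=c-k\bar y\mathbf 1$. The next assembly $A$ satisfies $\langle d_k,\mathbf 1_A-\bar y\mathbf 1\rangle\le0$ and $\|\mathbf 1_A-\bar y\mathbf 1\|_2^2\le n$. Hence $\|d_k\|_2^2\le nk$, which gives EEP. The average number of seats of $v$ then tends to $\bar y|P_v|\ge\mathrm{share}(v)$, which gives EFR. PFR holds by construction. ∎

### 4.2 Limits on Weights

**Proposition 2 (Upper bounds).** *Let $w$ be sustainable, with $w(1)=1-\varepsilon$. Then $w(2)\le 3/4$, and for every $m\ge2$,*

$$
w(m)\le \varepsilon+\frac{2(1-\varepsilon)}m
\qquad\text{and}\qquad
w(m)\le \frac{2}{\lfloor\log_2m\rfloor}.
$$

*Proof.* We apply Lemma 1 to three profiles. In each, $K$ is a large integer, so the obstructions persist when all children are large.

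*Triangles.* Take $k$ groups of three children. For every two children in a group, create $K$ people belonging to exactly those two. Let $n=2k-1$. Every share equals $2w(2)(2k-1)/(3k)$. If $w(2)>3/4$, this is at least $1$ for large $k$. Each group then needs two members, for a total of $2k>n$.

*A common core.* Take $m$ children and $n=m-1$. A core of $m(K-1)$ people belongs to all the children. Each child also has $(m-2)K+1$ people of its own. Then $\bar y=1/(mK)$, so a fair lottery seats $(K-1)/K<1$ core people in expectation.

Some feasible assembly therefore avoids the core, and so misses a child. All shares are equal, so they are all below $1$. Letting $K\to\infty$ gives $w(m)+(1-\varepsilon)(m-2)/m\le1$, which is the first displayed bound.

*Parity.* We use the standard integrality-gap instance for set cover [14]. Let $n=\lfloor\log_2m\rfloor$, and create $K$ people of each nonzero type $a\in\mathbb F_2^{n+1}$. For each nonzero $v\in\mathbb F_2^{n+1}$, create a child containing the types with $\langle a,v\rangle=1$. These children have equal size, more than $|P|/2$, and each person lies in $2^n$ of them. For each type, add $m-2^n$ further children consisting of that type alone, so that all multiplicities equal $m$.

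Any $n$ types are orthogonal to some nonzero $v$. Every assembly thus misses one of the original children, so $w(m)\,n/2<1$. ∎

## 5 The Two-Color Protocol

### 5.1 Informal Overview

In [1], a seat is colored by at most one child. We allow two colors, which turns the selection of an assembly into a matching problem.

The obstacle is parity, since an odd number of demands cannot be paired up. At weight $2/m$ there is no spare selection probability with which to cover the leftover demand. We show that parity can obstruct the matching only if some group of people overlaps heavily. The protocol seats one member of such a group outright. Doing so relieves the others of enough obligations to pay for her seat.

### 5.2 Protocol Preliminaries

Let $g(0)=0$ and $g(r)=1/w^*(r)$ for $r\ge1$. The increments $g(r)-g(r-1)$ begin $1,\frac13,\frac23$, and all later ones are $\frac12$ or $\frac25$. Hence

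$$
g(r)-g(r-k)\ge \tfrac25k\qquad(r\ge3,\ 0\le k\le r). \tag{1}
$$

For $r\ge1$, put $\sigma(r)=2g(r)-r$. Its values are:

| $r$ | $1$ | $2$ | $3,\dots,7$ | $8,\dots,11$ | $\ge12$ |
|---|---|---|---|---|---|
| $\sigma(r)$ | $1$ | $2/3$ | $1$ | $(12-r)/5$ | $0$ |

**Definition (Fractional assembly).** A *fractional assembly* of size $n$ consists of integer demands $b_v$ and, for each person $p$, a set $R_p\subseteq C$ and numbers $x_p,y_p\ge0$. Writing $r_p=|R_p|$ and $P_v=\{p:v\in R_p\}$, we require

$$
g(r_p)\,x_p\le y_p\le1,\qquad y(P)=n,\qquad x(P_v)\ge b_v. \tag{2}
$$

A *solution* is an $n$-set $A\subseteq P$ with $|A\cap P_v|\ge b_v$ for all $v$.

Here $y_p$ is the selection probability of $p$, and $R_p$ is the possibly empty set of children that still count on her. Call $p$ *small* if $r_p\le2$ and *large* otherwise. A large person has $x_p\le\frac12$.

**Definition (Cluster).** A *cluster* is a nonempty set $Q$ of large people such that

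$$
\sum_{v\in R_q}\min\{x(Q\cap P_v),\tfrac12\}\ge\tfrac52\qquad\text{for every }q\in Q. \tag{3}
$$

The left side is monotone in $Q$. A cluster, if one exists, is therefore found by starting from all large people and repeatedly deleting anyone who violates (3).

### 5.3 Protocol Rules

The protocol selects assemblies at the times, and with the costs $c$, given in the proof of Lemma 1. Each selection starts from the true memberships and floors, with $y_p=\bar y$ and $x_p=\bar y\,w^*(m_p)$.

**S1. Seat from a cluster.** While a cluster $Q$ exists, seat its cheapest member $q$ and update as follows.

1. For each $v\in R_q$, choose $D_v\subseteq Q\cap P_v$ containing $q$ such that $\min\{x(Q\cap P_v),\frac12\}\le x(D_v)\le1$.
2. For each such $v$, lower $b_v$ by one and delete $v$ from $R_p$ for all $p\in D_v$.
3. Lower the values $y_p$, $p\in Q\setminus\{q\}$, by a total of $1-y_q$, keeping $y_p\ge g(r_p)x_p$.
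4. Remove $q$ from $P$ and lower $n$ by one.

**S2. Match the remaining seats.** Introduce variables $s_p\in[0,1]$ for all $p$, variables $z_{pv}\in[0,1]$ for large $p$ and $v\in R_p$, and variables $e_v\ge0$ for $v\in C$. Minimize $c\cdot s$ over the integer solutions of

$$
\begin{aligned}
\sum_{p\in P_v\text{ small}}s_p+\sum_{p\in P_v\text{ large}}z_{pv}-e_v&=b_v &&\text{(row } v\in C),\\
\sum_{v\in R_p}z_{pv}-2s_p&=0 &&\text{(row } p,\ p\text{ large)},\\
\sum_{p\text{ small}}(2-r_p)s_p+\sum_{v\in C}e_v&=2n-b(C) &&\text{(row }\bot).
\end{aligned}\tag{4}
$$

Seat the people with $s_p=1$.

Adding the child rows to row $\bot$ and subtracting the person rows gives $s(P)=n$. In an integer solution, $z_{pv}=1$ forces $s_p=1$. The people seated by S2 therefore form a solution of the remaining fractional assembly.

## 6 Fairness Analysis of the Protocol

We show that S1 is well defined and does not increase cost (Lemma 3), that it leaves little overlap (Lemma 4), and that S2 then succeeds (Proposition 5).

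### 6.1 Auxiliary Structural Results

**Lemma 3 (A cluster pays for a seat).** *A round of S1 can be carried out and leaves a fractional assembly whose probabilities $y'$ satisfy $c_q+c\cdot y'\le c\cdot y$. Adding $q$ to any of its solutions gives a solution of the previous fractional assembly.*

*Proof.* Build $D_v$ from $\{q\}$ by adding members of $Q\cap P_v$ until $x(D_v)\ge\frac12$ or none remain. Each has $x_p\le\frac12$, so $x(D_v)\le1$. Step 2 therefore preserves $x(P_v)\ge b_v$.

By (1), a person $p\in Q$ who loses $k$ children can give up $\frac25kx_p$ of $y_p$. With $R_q$ taken before the round, the members of $Q\setminus\{q\}$ can together give up

$$
\tfrac25\Big(\sum_{v\in R_q}x(D_v)-r_qx_q\Big)\ \ge\ 1-\tfrac25r_qx_q\ \ge\ 1-y_q .
$$

Here we used (3) and $y_q\ge g(r_q)x_q\ge r_qx_q/2$. So step 3 is possible, and the new probabilities sum to $n-1$.

The mass $1-y_q$ has moved to $q$ from people who cost at least $c_q$, which gives the cost bound. Finally, $q$ belongs to every child whose demand was lowered. ∎

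**Lemma 4 (Sparse overlap).** *Suppose there is no cluster. Let $U\subseteq C$ and $j_p=|R_p\cap U|$. Then*

$$
\sum_p (j_p-5)^+x_p\le |U|/4 .
$$

*Proof.* Let $Q_1=\{p:j_p\ge6\}$. No subset of $Q_1$ is a cluster. We can therefore list its members as $q_1,q_2,\dots$ so that $q_i$ violates (3) for $Q_i=\{q_i,q_{i+1},\dots\}$. Multiply each violated inequality by $x_{q_i}$, keep only the children in $U$, and sum:

$$
\sum_{v\in U}\ \sum_{i:\,q_i\in P_v}x_{q_i}\min\{x(Q_i\cap P_v),\tfrac12\}\ \le\ \tfrac52\,x(Q_1).
$$

Put $X_v=x(Q_1\cap P_v)$. The inner sum is an upper Riemann sum for $\int_0^{X_v}\min\{t,\frac12\}\,dt$, which is at least $X_v/2-1/8$. Hence $\frac12\sum_{p\in Q_1}j_px_p-|U|/8\le\frac52x(Q_1)$, which rearranges to the claim. ∎

### 6.2 The Matching Step

We use the following theorem of Edmonds and Johnson [15]; see also [16, Chapter 36].

**Bidirected matching theorem.** *Let $M$ be an integer matrix in which the absolute values in each column sum to $2$, and let $\beta$ be an integer vector. Consider $M\xi=\beta$, $\xi\ge0$, with some variables bounded above by $1$. For a set $S$ of rows, let $\partial S$ be the set of columns whose entries in $S$ have odd sum. A real solution $\xi$ is a convex combination of integer solutions if and only if*

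$$
\sum_{e\in\partial S\setminus F}\xi_e+\sum_{e\in F}(1-\xi_e)\ge1 \tag{5}
$$

*for every $S$ and every set $F\subseteq\partial S$ of bounded variables with $\beta(S)+|F|$ odd. Linear optimization over the integer solutions takes polynomial time.*

System (4) has this form.

**Proposition 5 (No parity obstruction).** *If there is no cluster, then $y$ is a convex combination of the vectors $s$ arising from integer solutions of (4).*

*Proof.* Put $z_p=y_p$ for small $p$, and $z_p=2y_p/r_p\le\frac23$ for large $p$. Whenever $r_p\ge1$ we have $x_p\le z_p\le 1$. Then

$$
s_p=y_p,\qquad z_{pv}=z_p,\qquad e_v=z(P_v)-b_v\ge0
$$

is a real solution of (4). Row $\bot$ follows from the other rows and $y(P)=n$.

Suppose that $(S,F)$ violates (5), with left side $L<1$. The right sides of (4) sum to $2n$, so we may complement $S$ and assume $\bot\notin S$. Let $U_0=S\cap C$ and $i_p=|R_p\cap U_0|$. Then $b(U_0)+|F|$ is odd, and $\partial S$ consists of:

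- $e_v$ for $v\in U_0$;
- $s_p$ for small $p$ with $i_p=1$;
- $z_{pv}$ when exactly one of the rows $p,v$ is in $S$.

Let $d_p$ be the contribution of the variables of $p$ to $L$. Then

$$
L=\sum_p(d_p+i_pz_p)-b(U_0).
$$

Call $p$ *pinned* if $s_p\in F$. A pinned person is small and has $i_p=1$ and $d_p+i_pz_p=1$. Let $P'$ be the set of unpinned people. For $v\in U_0$, let $b'_v$ be $b_v$ minus the number of pinned people in $P_v$, so that $x(P'\cap P_v)\ge b'_v$. Define

$$
U=\{v\in U_0:b'_v\ge1\},\qquad u=|U|,\qquad j_p=|R_p\cap U|,\qquad a_p=d_p+i_pz_p-j_px_p\ge0 .
$$

Summing over $v\in U$ gives

$$
\sum_{p\in P'}j_px_p\ \ge\ b'(U)\ \ge\ u. \tag{6}
$$

Consequently,

$$
1>L=\sum_{p\in P'}(d_p+i_pz_p)-b'(U_0)\ \ge\ a(P')+\sum_{v\in U_0\setminus U}|b'_v| .
$$

Thus $a(P')<1$, and the integers $b'_v$ vanish on $U_0\setminus U$.

*Claim: if $p\in P'$ and $j_p\ge1$, then $a_p\ge\sigma(j_p)x_p$.*

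Recall that $\sigma\le1$. There are four possibilities.

- If $i_p>j_p$, then $a_p\ge z_p\ge x_p$.
- If $j_p=r_p\ge2$, then $a_p\ge2y_p-r_px_p\ge\sigma(r_p)x_p$.
- If $p$ is small and $i_p=j_p=1$, then $a_p\ge d_p=y_p\ge x_p$.
- If $p$ is large and $1\le i_p=j_p<r_p$, then some $z_{pv}$ lies in $\partial S$. Hence $a_p\ge\min\{z_p,1-z_p\}+z_p-x_p\ge\min\{x_p,1-x_p\}=x_p$.

This proves the claim. We now obtain a contradiction for every value of $u$.

*Case $u=1$ or $3\le u\le7$.* Here $\sigma(j)\ge j/u$ for all $1\le j\le u$. The claim and (6) give $a(P')\ge1$.

*Case $u\ge8$.* For $1\le j\le u$ we have

$$
j\le5\sigma(j)+4(1-5/u)(j-5)^+ . \tag{7}
$$

For $j\le5$ this follows from the table. For $j=6,7$, use $\sigma(j)=1$ and $4(1-5/u)\ge\frac32$. For $j\ge8$, the right side is at least $5\sigma(j)+4(j-5)^2/j$. This equals $8.5$ at $j=8$, exceeds $10$ at $j=9$, and is at least $j$ for $j\ge10$.

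Combining (6), (7), the claim and Lemma 4 gives

$$
u\ \le\ 5\,a(P')+4(1-5/u)\cdot\frac u4\ <\ u .
$$

*Case $u\in\{0,2\}$.* The claim gives $a_p\ge j_px_p/3$ on $P'$. By (6), $b'(U)<3$, so $b'(U_0)=b'(U)=u$ is even. Thus $b(U_0)$ has the parity of the number of pinned people. Since $b(U_0)+|F|$ is odd, $F$ contains a variable $z_{qv}$ of some large person $q$.

If $i_q=0$, then row $q$ is in $S$, and all $r_q\ge3$ variables $z_{qv'}$ lie in $\partial S$. If one of them is outside $F$, then $d_q\ge(1-z_q)+z_q=1$. Otherwise $d_q\ge3(1-z_q)\ge1$. Both contradict $a_q<1$.

So $i_q\ge1$, and $d_q\ge1-z_q$ gives $a_q\ge1+(i_q-1)z_q-j_qx_q$. This forces $j_q\ge1$, and hence $u=2$. By (6), the other unpinned people contribute at least $(2-j_qx_q)/3$ to $a(P')$. Therefore

$$
a(P')\ \ge\ \tfrac53+(j_q-1)z_q-\tfrac43j_qx_q .
$$

The right side is at least $1$ in each remaining situation:

- If $j_q=1$, use $x_q\le\frac12$.
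- If $j_q=2$ and $r_q=3$, use $z_q\ge\frac43x_q$ and $x_q\le\frac12$.
- If $j_q=2$ and $r_q\ge4$, use $z_q\ge x_q$ and $x_q\le\frac25$.

This is again a contradiction. All inequalities (5) therefore hold, and the bidirected matching theorem applies. ∎

### 6.3 Main Results

**Theorem 6 (Rounding).** *Let $(P_v)_{v\in C}$ be a finite family of subsets of a finite set $P$, with $p$ lying in $r_p$ of them. Let $y\in[0,1]^P$ have integer sum $n$. There is a random $n$-set $A$ with $\Pr[p\in A]=y_p$ for every $p$ such that, in every outcome,*

$$
|A\cap P_v|\ \ge\ \Big\lfloor\sum_{p\in P_v}w^*(r_p)\,y_p\Big\rfloor\qquad\text{for all }v\in C .
$$

*For rational $y$ and $c$, an $n$-set meeting these bounds with $c(A)\le c\cdot y$ can be found in polynomial time.*

*Proof.* Set $x_p=w^*(r_p)y_p$, or $x_p=0$ if $r_p=0$, and take the displayed floors as demands. This is a fractional assembly.

Fix any $c\in\mathbb R^P$ and run S1 and S2. By Proposition 5, S2 finds a solution costing no more than the fractional assembly left by S1. By Lemma 3, the whole seated set $A$ is a solution with $c(A)\le c\cdot y$. Since $c$ was arbitrary, $y$ lies in the convex hull of the solutions.

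There are at most $|P|$ rounds of S1, followed by one matching computation. If step 3 is done greedily, all values stay on a common denominator of polynomial bit length. ∎

**Theorem 7 (Counting twice).** *The rule $w^*$ is sustainable, by a protocol that selects each assembly in polynomial time. Every sustainable rule $w$ with $w(1)=1$ satisfies*

$$
w(m)\le w^*(m)\quad(m\le2\text{ or }m\ge12),\qquad w(m)\le\Big(1+\frac1m\Big)w^*(m)\quad(3\le m\le11).
$$

*In particular, the maximum of $m\,w(m)$ over all such rules and all $m$ is exactly $2$.*

*Proof.* Theorem 6 with $y=\bar y\mathbf 1$, together with Lemma 1, gives sustainability. The comparisons follow from Proposition 2 with $\varepsilon=0$ and from $w^*(m)\ge2/(m+1)$. ∎

## 7 Discounted Weights

The bound $2/m$ relies on people with a single membership counting fully. We now show that the upper bounds of Proposition 2 have the right order when their weight is discounted.

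The first lemma is known. It combines the greedy analysis of set multicover [7, 8] with duality [9]. We include a proof because we need the bound for each person separately.

**Lemma 8 (Lotteries of variable size).** *Let $x\in[0,1]^P$, let $k_v\le x(P_v)$ be integers, and let $p$ lie in $r_p$ of the sets $P_v$. There is a random set $B$ that always satisfies $|B\cap P_v|\ge k_v$ for all $v$, with $\Pr[p\in B]\le H_{r_p}x_p$.*

*Proof.* By separation, it suffices to find, for each $c\ge0$, a set meeting the demands at cost at most $\sum_pH_{r_p}c_px_p$. Discard children with $k_v\le0$, which can only decrease $r_p$.

Call a child *alive* while its demand is unmet. Repeatedly choose an unchosen person minimizing the *price* $c_p/|L_p|$, where $L_p\ne\emptyset$ is her set of alive children. Since $|P_v|\ge k_v$, all demands are eventually met. Prices never decrease.

Let $\pi_v$ be the price at the step where $v$ dies. For chosen $p$, let $\gamma_p=\pi(L_p)-c_p\ge0$, with $L_p$ taken when she is chosen. For other $p$, let $\gamma_p=0$. Each $v$ lies in exactly $k_v$ of the chosen sets $L_p$, so

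$$
c(B)=\sum_vk_v\pi_v-\sum_p\gamma_p\le\sum_px_p\Big(\sum_{v:\,p\in P_v}\pi_v-\gamma_p\Big).
$$

List the children of $p$ in order of death. If the $i$-th dies while $p$ remains unchosen, its price is at most $c_p/(r_p-i+1)$. The remaining children, if any, form $L_p$ and contribute $\pi(L_p)-\gamma_p=c_p$. The bracket is therefore at most $H_{r_p}c_p$. ∎

**Remark.** Take $x_p=\bar y/H_{m_p}$ in Lemma 8. Some outcome has at most $n$ members, so the floors of $w(m)=1/H_m$ can be met if participation may be unequal. Adding people independently raises every marginal to $\bar y$, so they can also be met if the assembly size is only required to average $n$. The limit of two comes from demanding equal participation and fixed size together.

The next lemma forces a small random set into the assembly without changing its size or its marginals.

**Lemma 9 (Making room).** *Let $\rho\in[0,1]^P$ and $Z=\rho(P)>0$. Let $B$ be a random set with $\Pr[p\in B]\le\rho_p/4$ and always $|B|\le Z/4$. There is a vector $\delta$, determined by $B$, such that*

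$$
\mathbb E\,\delta=0,\qquad\delta(P)=0,\qquad-\rho_p\le\delta_p\le1,\qquad\delta_p=1\text{ for }p\in B .
$$

*Proof.* We always have $\rho(P\setminus B)\ge3Z/4$. Also $\Pr[p,q\notin B]\ge\frac12$. For $p\neq q$, define a transfer and a repayment:

$$
T_{pq}=\mathbf 1[p\in B,\ q\notin B]\,\frac{\rho_q}{\rho(P\setminus B)},\qquad
T'_{pq}=\mathbf 1[p,q\notin B]\,\frac{\mathbb E\,T_{pq}}{\Pr[p,q\notin B]} .
$$

They have equal means. Moreover $\mathbb E\,T_{pq}\le\rho_p\rho_q/(3Z)$, so $T'_{pq}\le2\rho_p\rho_q/(3Z)$. Put

$$
\delta_p=\sum_{q\ne p}\big(T_{pq}-T'_{pq}-T_{qp}+T'_{qp}\big).
$$

Then $\mathbb E\,\delta=0$, $\delta(P)=0$, and $\delta_p=1$ on $B$.

For $p\notin B$, all $T_{pq}$ vanish and $\sum_qT_{qp}=|B|\rho_p/\rho(P\setminus B)\le\rho_p/3$. Each of the two repayment sums is at most $2\rho_p/3$. Hence $-\rho_p\le\delta_p\le2\rho_p/3$. ∎

**Theorem 10 (Discounted weights).** *For $0\le\varepsilon\le\frac12$, the rule*

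$$
w_\varepsilon(m)=\max\Big\{(1-\varepsilon)\,w^*(m),\ \min\Big\{\frac{\varepsilon}{160},\frac1{32H_m}\Big\}\Big\}
$$

*is sustainable. Consequently, for $m\ge2$, the supremum of $w(m)$ over sustainable rules with $w(1)=1-\varepsilon$ is*

$$
\Theta\Big(\min\Big\{\varepsilon+\frac1m,\ \frac1{\log m}\Big\}\Big),
$$

*with absolute constants. The rule $w_\varepsilon$ attains this order for all $m\ge2$ simultaneously.*

*Proof.* We have $w_\varepsilon(1)=1-\varepsilon$ and $w_\varepsilon(m)\ge1/(2m)$. The asymptotic statement thus follows from sustainability and Proposition 2. By Theorem 7 we may assume $\varepsilon>0$, and by Lemma 1 it suffices to construct a fair lottery.

Call $p$ *light* if $w_\varepsilon(m_p)=(1-\varepsilon)w^*(m_p)$, and *heavy* otherwise. Put $x_p=\bar y\,w^*(m_p)$ for light $p$, and $x_p=\bar y\,w_\varepsilon(m_p)$ for heavy $p$. Let $\ell_v$ and $h_v$ be the sums of $x_p$ over the light and heavy members of $v$, respectively. Then $b_v\le(1-\varepsilon)\ell_v+h_v$.

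Let $W=\{v:\ell_v<b_v\}$. If $W$ is empty, Theorem 6 already gives a fair lottery. Assume otherwise. Every $v\in W$ has $b_v\ge1$ and $h_v>\varepsilon b_v$. Let $j_p$ count the children of $p$ in $W$, and set

$$
\rho_p=j_px_p/3\quad(p\text{ light}),\qquad\rho_p=\bar y\quad(p\text{ heavy}).
$$

Every increment of $g$ is at least $\frac13$, so

$$
\bar y-\rho_p\ge g(m_p-j_p)\,x_p\qquad(p\text{ light}). \tag{8}
$$

In particular $\rho\in[0,1]^P$. Since heavy people exist, $\rho(P)>0$.

*Step 1: serving $W$.* We build a random set $B$ that meets the floors in $W$ and has $\Pr[p\in B]\le\rho_p/8$. It is the union of three parts.

First, sample each heavy person independently with probability $\bar y/16$. A heavy person has $x_p\le\bar y\varepsilon/160$, so the expected number sampled from $v\in W$ is $\mu\ge10b_v\ge 10$. Say that $v$ *fails* if fewer than $b_v$ are sampled. By the Chernoff bound, this has probability at most $e^{-0.81\mu/2}<1/48$.

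Second, apply Lemma 8 to the heavy people, with vector $2x$ and demands $\lfloor2h_v\rfloor$ for $v\in W$. Each is chosen with probability at most $2x_pH_{m_p}\le\bar y/16$.

Third, for each failed $v$, choose $k_v=(b_v-\lfloor2h_v\rfloor)^+$ of its light members, each with probability at most $2x_p$. To see that this is possible, note that $\lfloor2h_v\rfloor\ge h_v-\frac12$, so $\ell_v\ge k_v-\frac12$. Suppose $t$ light members of $v$ have $x_p\ge\frac12$. If $t<k_v$, then

$$
\sum_{p\in P_v\text{ light}}\min\{1,2x_p\}\ \ge\ t+2\big(k_v-\tfrac12-t\big)\ \ge\ k_v .
$$

If $t\ge k_v$, the sum is trivially at least $k_v$. Scale this vector down to sum $k_v$. Any vector with entries in $[0,1]$ and sum $k_v$ is the marginal vector of a random $k_v$-set.

The union meets every floor in $W$. A heavy person lies in it with probability at most $\bar y/8=\rho_p/8$. A light person does so with probability at most $2j_px_p/48=\rho_p/8$.

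*Step 2: fixing the size.* By Markov's inequality, $|B|\le\rho(P)/4$ with probability at least $\frac12$. Condition on this event. The marginals are now at most $\rho_p/4$, so Lemma 9 supplies $\delta$. Put

$$
y'_p=\bar y+(1-\bar y)\delta_p .
$$

Then $y'(P)=n$, $\bar y-\rho_p\le y'_p\le1$, $\mathbb E\,y'_p=\bar y$, and $y'_p=1$ on $B$.

*Step 3: serving the other children.* Given $B$, apply Theorem 6 to $y'$, taking as subsets the light members of each child outside $W$. A light person lies in $m_p-j_p$ of these subsets. By (8), each $v\notin W$ receives at least $\lfloor\ell_v\rfloor\ge b_v$ seats.

The resulting $n$-set contains $B$, because $y'=1$ there. It therefore meets the floors in $W$ as well. Each person is selected with probability $\mathbb E\,y'_p=\bar y$, so the lottery is fair. ∎

## 8 Outlook

Fairness in a federation permits considerably less dilution than equal splitting imposes. Several directions remain.

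- **Nine multiplicities.** We have not determined the optimal weights for $3\le m\le11$. Is the rule with $w(1)=1$, $w(2)=3/4$ and $w(m)=2/m$ for all $m\ge3$ sustainable? By Proposition 2, it would dominate every sustainable rule with $w(1)=1$.
- **Constants under a discount.** The constants in Theorem 10 are large, so the discount helps only at large multiplicities. Sharper bounds would show whether it is useful in practice.
- **Continuity of service.** Our protocol renews the whole assembly at the end of a term, and may do so after a structural change. We do not know which weights can be sustained with staggered terms, or with few replacements per change.
- **Upward mobility.** We draw assemblies from populations. Requiring members to come from child assemblies, as in [2], is a further constraint that our results do not cover.

## References

[1] E. Shapiro and N. Talmon. Grassroots Federation: Fair Democratic Governance at Scale. arXiv:2505.02208. Abridged version in AAMAS 2026.

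[2] D. Halpern, A. D. Procaccia, E. Shapiro and N. Talmon. Federated Assemblies. arXiv:2405.19129.

[3] Y. H. Kalayci and E. Micha. Temporal Panel Selection in Ongoing Citizens' Assemblies. arXiv:2602.16194.

[4] J. Cembrano, J. Correa, S. M. Griesbach and V. Verdugo. Online Proportional Apportionment. arXiv:2510.14752.

[5] B. Flanigan, P. Gölz, A. Gupta and A. D. Procaccia. Neutralizing Self-Selection Bias in Sampling for Sortition. NeurIPS 2020.

[6] E. Ercan. Vector Balancing in Convex Order. arXiv:2609.38228.

[7] V. Chvátal. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research* 4, 1979.

[8] S. Rajagopalan and V. V. Vazirani. Primal-dual RNC approximation algorithms for set cover and covering integer programs. *SIAM Journal on Computing* 28, 1998.

[9] R. Carr and S. Vempala. Randomized metarounding. *Random Structures & Algorithms* 20, 2002.

[10] R. Duh and M. Fürer. Approximation of $k$-set cover by semi-local optimization. STOC 1997.

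[11] E. Berger and R. Holzman. A sharp bound on the integrality gap in the 3-set cover problem. arXiv:2606.16921.

[12] A. Gupta, E. Lee and J. Li. A Local Search-Based Approach for Set Covering. arXiv:2211.04444.

[13] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics* 6, 1956.

[14] V. V. Vazirani. *Approximation Algorithms*. Springer, 2001, Chapter 13.

[15] J. Edmonds and E. L. Johnson. Matching: a well-solved class of integer linear programs. In *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970.

[16] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
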